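# Learning Theory of the Randomized Sparse Kaczmarz Method in High Dimensions: The Benefit of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rate of Lei and Zhou for the randomized sparse Kaczmarz method has a constant that grows with the dimension $d$, and they asked whether the sparsity $s$ of the target can take its place. We prove such a rate for the average of the iterates, with a suitable constant step size and threshold. We assume that the inputs have bounded entries, that their covariance matrix has a restricted smallest eigenvalue $\mu>0$, and that the outputs carry Gaussian noise of variance $\sigma^2$. After $T$ examples the excess generalization error is $O(\sigma^2s\log(dT)/(\mu T))$ with high probability, provided that $T$ exceeds $s^2$ times a polynomial in $\log(dT)$, $1/\mu$, and the signal-to-noise ratio. No incoherence, irrepresentability, or upper eigenvalue condition is imposed. We also prove that the noise is needed. On an explicit design with $s=2$ and $\mu=1/60$, the method needs $\Omega(\min\{d^{1/7},\sigma^{-1/3}\})$ examples to reach a fixed accuracy, for every threshold and all deterministic step sizes that vary by at most a factor $T$. On the same design, $O(\log^7d)$ examples suffice when $\sigma=1$. The main tool is a Gaussian anticoncentration inequality, which shows that noise prevents many coordinates from reaching the threshold together.

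**Key words.** randomized sparse Kaczmarz algorithm, linearized Bregman iteration, online learning, learning theory, sparse regression, anticoncentration

**AMS subject classifications.** 68Q32, 62J07, 60G15

## 1. Introduction

In many learning tasks the features far outnumber the examples, and only a few of them are relevant. An online algorithm suits such a task if the number of examples it needs is governed by the relevant features. This paper asks when the randomized sparse Kaczmarz method has this property. The answer turns out to depend on the noise in the data, which can help the method substantially.

The linearized Bregman iteration [3, 23] computes sparse solutions of a linear system. It accumulates gradients in an auxiliary vector and applies the soft-thresholding function $S_\lambda(a)=\operatorname{sgn}(a)\max\{|a|-\lambda,0\}$ to each entry. The sparse Kaczmarz method [11, 12] does the same with one equation per step, and its randomized form converges linearly on consistent systems [17]. Building on [10], Lei and Zhou [9] formulated the following version for noisy data.

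**Definition 1.** *Given examples $(x_t,y_t)\in\mathbb R^d\times\mathbb R$, a threshold $\lambda\ge0$, and step sizes $\eta_t>0$, the randomized sparse Kaczmarz method (RSK) starts from $v_1=w_1=0$ and iterates*

$$v_{t+1}=v_t-\eta_t(\langle w_t,x_t\rangle-y_t)x_t,\qquad w_{t+1}=S_\lambda(v_{t+1}).\tag{1.1}$$

*Its averaged iterate is $\bar w_T=T^{-1}\sum_{t=1}^Tw_t$.*

Let the examples be independent copies of a pair $(X,Y)$. Write $C=\mathbb E[XX^\top]$, and let $\mathcal E(w)=\frac12\mathbb E(\langle w,X\rangle-Y)^2$ be the generalization error. Under a positive variance condition, Lei and Zhou characterized the step sizes for which $w_t$ converges in mean square to a minimizer $w^*$ of $\mathcal E$. They also obtained the rate $O(1/T)$, with a constant of order

$$\sigma_{\min}^{-2}(C)\,(\lambda^2d+1)(R^2+1).\tag{1.2}$$

Here $\sigma_{\min}(C)$ is the smallest positive eigenvalue of $C$, and $R$ bounds $\|X\|_2$. They asked [9, Remark 3] whether the factor $d$ can be traded for the size of the support of $w^*$.

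The dimension enters (1.2) a second time, since $R^2$ is of order $d$ when the entries of $X$ are of order one. This occurrence comes from stability. The analysis in [9] requires $\eta_t\le(2R^2)^{-1}$, and with such steps a coordinate needs about $d$ iterations to move by a constant. A rate governed by the sparsity therefore requires step sizes far above this bound.

Several other lines of work are related. Adaptive step sizes for Bregman–Kaczmarz methods with noisy data are studied in [20]. Rates governed by the sparsity are known for the batch linearized Bregman iteration [15] and for a streaming soft-thresholding algorithm [19], in both cases under an irrepresentability condition. Flammarion and Bach [5] analyzed dual averaging with a constant step size without such a condition. Their variance term is $\sigma^2d/T$, and they left open whether an $\ell_1$ term can reduce it. The order $s\log d/T$ has been reached under restricted strong convexity conditions by different algorithms, which restart a non-Euclidean mirror descent in stages [1, 6, 7].

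We prove that the unmodified iteration (1.1), after averaging and for $T$ large enough, attains the order $\sigma^2s\log(dT)/T$. Apart from boundedness, the only assumption on the inputs is a lower eigenvalue bound, but the outputs must carry Gaussian noise. The largest eigenvalue of $C$ may be of order $d$, as it is when the features share a common factor or a nonzero mean. On such designs many irrelevant coordinates can cross the threshold in the same step and make the iteration diverge. We show that this does happen when the noise is too small. Thus noise, which rules out linear convergence in [9], can reduce the number of examples needed from a power of $d$ to a power of $\log d$.

The main novelty is a bound on the number of coordinates near the threshold. We first prove it for a fixed affine image of a Gaussian vector, by a change of variables along a monotone map. We then transfer it to $v_t$ by showing that, over a window of iterations, the feedback from the iterates can be described with few bits.

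## 2. Main results

Write $\|u\|_C^2=u^\top Cu$. We assume that $\|X\|_\infty\le1$ and

$$Y=\langle w^*,X\rangle+\nu+\xi,\qquad|\nu|\le\sigma,\quad\mathbb E[\nu X]=0,\tag{2.1}$$

where $\xi\sim N(0,\sigma^2)$ is independent of $(X,\nu)$. The term $\nu$ allows for a nonlinear regression function and for further bounded noise. The vector $w^*$ minimizes $\mathcal E$, and it is the target vector of [9] whenever $C$ is invertible.

Let $I$ be the support of $w^*$. We fix an integer $s\ge\max\{|I|,1\}$ and numbers $M,\lambda_0>0$ with

$$M^2\ge\mathbb E[Y^2],\qquad\lambda_0\ge\max\big\{\|w^*\|_\infty,\ \|\mathbb E[XY]\|_\infty,\ M/\sqrt s\big\}.$$

Our condition on the design is the restricted eigenvalue bound

$$\|u\|_C^2\ge\mu\|u\|_2^2\qquad\text{whenever }\|u\|_1^2\le K\|u\|_2^2.\tag{2.2}$$

It holds for every $K$ if all eigenvalues of $C$ are at least $\mu$, and it may also hold for singular $C$.

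The first result gives the learning rates. It is proved in section 4.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $T\in\mathbb N$, $0<\delta<1$, $\sigma,\mu>0$, and $L=\log(16dT^2/\delta)$. Take an integer $\Gamma\ge c_0ML/(\sigma\mu)$, and put $K=s\Gamma^5$ and $n=s\Gamma^7$. Assume (2.1) and (2.2), and run (1.1) with*

$$\eta_t\equiv\eta\in\Big[\frac1{2n},\frac1n\Big],\qquad\lambda\ge\max\big\{4\lambda_0,\ 50\,\eta\sigma\sqrt{TL}\big\}.\tag{2.3}$$

*Set $\gamma=\lambda/(\eta T)$. Then, with probability at least $1-\delta$, each of $w_1,\dots,w_T$ has fewer than $K$ nonzero entries, and*

$$\mathcal E(\bar w_T)-\mathcal E(w^*)\le\frac{7s\gamma^2}{\mu},\qquad\|\bar w_T-w^*\|_2^2\le\frac{14s\gamma^2}{\mu^2},\qquad\|\bar w_T-w^*\|_1\le\frac{12s\gamma}{\mu}.\tag{2.4}$$

For fixed $\mu$ and a fixed signal-to-noise ratio $M/\sigma$, the step size may thus be of order $1/s$ up to logarithmic factors, in place of $1/d$. If $T\ge(\lambda_0n/\sigma)^2$, the second entry of the maximum in (2.3) is the larger one. The smallest admissible threshold then gives $\gamma=50\sigma\sqrt{L/T}$, and hence the following corollary.

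**Corollary 2.** *In the setting of Theorem 1, let $T\ge(\lambda_0n/\sigma)^2$ and $\lambda=50\eta\sigma\sqrt{TL}$. For an absolute constant $c_1$, with probability at least $1-\delta$,*

$$\mathcal E(\bar w_T)-\mathcal E(w^*)\le\frac{c_1\sigma^2sL}{\mu T},\qquad\|\bar w_T-w^*\|_2^2\le\frac{c_1\sigma^2sL}{\mu^2T}.\tag{2.5}$$

One may always take $\lambda_0=M/\sqrt\mu$, and then $T\ge s^2\Gamma^{16}$ is enough. For inputs with entries bounded by one, every estimator has a worst-case mean squared error of order at least $\sigma^2s\log(d/s)/T$ over $s$-sparse targets [4]. For fixed $\mu$, the second bound in (2.5) is therefore optimal up to the form of the logarithm. Keeping the $s$ largest entries of $\bar w_T$ gives an $s$-sparse vector and at most doubles the Euclidean error.

The admissible step size in Theorem 1 shrinks as the noise decreases. The second result, proved in section 5, shows that some dependence of this kind is unavoidable.

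**Theorem 3.** *For every even $d\ge4$ there are a vector $w^*$ with two nonzero entries and a distribution of $X$ on $[-1,1]^d$, with all eigenvalues of $C$ at least $1/60$, such that the following holds. Let $Y=\langle w^*,X\rangle+\xi$ with independent $\xi\sim N(0,\sigma^2)$, where $\sigma=0$ is allowed. Suppose that*

$$40000\,T^7\le d-2\qquad\text{and}\qquad4000\,T^3\sigma\le1.\tag{2.6}$$

*Take any $\lambda\ge0$ and any deterministic step sizes with $\max_{t\le T}\eta_t\le T\min_{t\le T}\eta_t$. Then, with probability at least $1/2$,*

$$\min\{\mathcal E(w_t),\mathcal E(\bar w_t)\}-\mathcal E(w^*)\ge\frac1{160}\qquad\forall t\le T.$$

The step size condition covers constant sequences and all the sequences in [9, Theorem 3]. On the same design with $\sigma=1$, Theorem 1 gives an excess error $O(L/T+L^{14}/T^2)$, so $O(\log^7d)$ examples achieve any fixed accuracy. With exact outputs, at least a constant times $d^{1/7}$ examples are needed.

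The noise can also be supplied by the user. If $|Y-\langle w^*,X\rangle|\le\sigma$ for a minimizer $w^*$ of $\mathcal E$, adding independent $N(0,\sigma^2)$ variables to the outputs enforces (2.1).

Theorem 1 concerns the averaged iterate with a constant step size, whereas [9] treats the last iterate with decaying steps. We do not prove (2.5) for the last iterate. The exponents in both theorems have not been optimized. The restarted algorithms of [1, 6, 7] need no lower bound on the noise, so Theorem 3 describes the RSK and not the regression problem itself.

## 3. Error decompositions and technical tools

In sections 3 and 4 we work under the assumptions of Theorem 1. Table 1 collects the notation. For an index set $A$, we write $u(A)$ for the restriction of a vector $u$ to $A$, extended by zero when needed. The unit vectors are $\mathbf e_i$.

**Table 1.** *Notation for sections 3 and 4.*

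| Symbol | Definition |
|---|---|
| $e_t$ | the error $w_t-w^*$ |
| $r_t$ | the residual $\langle w_t,x_t\rangle-y_t$ |
| $\mathcal R(w)$, $\mathcal R_t$ | $2\mathcal E(w)$ and $2\mathcal E(w_t)$ |
| $\Delta_t$ | the martingale difference $Ce_t-r_tx_t$ |
| $Q_t$, $N_t$ | $\eta\sum_{j<t}e_j$ and $\eta\sum_{j<t}\Delta_j$ |
| $B$, $G$, $H$ | $32M\sqrt{s/\mu}$, $9B^2L$, and $4\lambda s/\mu$ |
| $h$ | the tolerance $16\eta M\sqrt{KL}$ |
| $J_t$ | the set of $i$ with $\lvert v_t(i)\rvert>\lambda-h$ |

### 3.1. Bregman distance and nearly active coordinates

As in [9], we use the mirror map $\Psi(w)=\lambda\|w\|_1+\frac12\|w\|_2^2$, for which $v_t\in\partial\Psi(w_t)$. The associated Bregman distance is

$$D_t(u)=\Psi(u)-\Psi(w_t)-\langle v_t,u-w_t\rangle=\Psi(u)-\langle v_t,u\rangle+\tfrac12\|w_t\|_2^2\ \ge\ \tfrac12\|u-w_t\|_2^2.\tag{3.1}$$

The function $\frac12S_\lambda^2$ has the 1-Lipschitz derivative $S_\lambda$. If $\eta|r_t|\le h$, then both $w_t$ and $w_{t+1}$ are supported in $J_t$. Expanding $\frac12S_\lambda(v_{t+1}(i))^2$ for $i\in J_t$ gives

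$$D_{t+1}(u)-D_t(u)\le-\eta r_t\langle x_t,w_t-u\rangle+\tfrac12\eta^2|J_t|r_t^2.\tag{3.2}$$

So $|J_t|$ plays the role that $R^2$ plays in [9], and the main task is to bound it.

### 3.2. Excess generalization error of the averaged iterate

By (2.1),

$$\mathcal R(w)=\mathcal R(w^*)+\|w-w^*\|_C^2,\qquad\sigma^2\le\mathcal R(w^*)\le2\sigma^2,\qquad\mathcal R(0)\le M^2.\tag{3.3}$$

Consequently, for every $u\in\mathbb R^d$,

$$2\langle Ce_t,w_t-u\rangle=\|w_t-u\|_C^2+\mathcal R_t-\mathcal R(u).\tag{3.4}$$

Summing (1.1) gives the second error decomposition,

$$v_t=N_t-CQ_t,\qquad\bar w_T-w^*=\frac{Q_{T+1}}{\eta T}.\tag{3.5}$$

Reading the error of the average from the accumulated gradients in this way goes back to Polyak and Juditsky [16]. It was used for dual averaging in [5].

### 3.3. Anticoncentration and covering estimates

Call a vector $v\in\mathbb R^d$ *$(\kappa,\tau)$-crowded* if $S_\kappa(v)$ has at least $K$ nonzero entries and its $K$ largest absolute entries sum to at most $\tau$. The central estimate says that Gaussian vectors are rarely crowded, whatever their mean. For a matrix $Z$, let $Z_A$ be the submatrix with columns in $A$.

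**Lemma 4.** *Let $K\le d$, let $Z\in\mathbb R^{n\times d}$ have columns of Euclidean norm at most one, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. For all $p\in\mathbb R^d$, $\kappa\ge0$, and $\tau,\beta>0$,*

$$\Pr\big(p+Z^\top g\text{ is }(\kappa,\tau)\text{-crowded}\big)\le\frac{\exp\big(\beta\tau\sqrt{2\log(2d)}\big)}{\min_{|A|=K}\det(\mathrm{Id}+\beta Z_A^\top Z_A)}.$$

For $K=1$ this is, up to a constant, an anticoncentration bound of Nazarov's type for Gaussian maxima; see [8]. We need the exponential decay in $K$. A union bound over the sets $A$ would destroy it by a factor $\binom dK$.

The next lemma bounds the determinant using only the lower eigenvalue condition.

**Lemma 5.** *Let $K\le d$ and $n\ge16KL/\mu$, and let the rows of $\sqrt n\,Z$ be $n$ independent copies of $X^\top$. Under (2.2), with probability at least $1-e^{-L}$,*

$$\det(\mathrm{Id}+8\mu^{-1}Z_A^\top Z_A)\ge e^{K/2}\qquad\text{for all }A\text{ with }|A|=K.$$

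Lemmas 4 and 5 are proved in the next section. The last tool is an elementary covering estimate, proved in the appendix. For $m\in\mathbb N$ let $\mathcal N_m=\{Bz/m:z\in\mathbb Z^d,\ \|z\|_1\le3m\}$. This set has at most $(2d+1)^{3m}\le e^{3mL}$ elements.

**Lemma 6.** *For each $u$ with $\|u\|_1\le B$ there is $\pi_m(u)\in\mathcal N_m$ such that*

$$\|C(u-\pi_m(u))\|_\infty\le B/m,\qquad\|u-\pi_m(u)\|_C^2\le4B^2/m.$$

We take the first such point in a fixed ordering of $\mathcal N_m$, and we set $\pi_m(u)=0$ if $\|u\|_1>B$.

## 4. Sufficiency of noise and learning rates

We first prove Lemmas 4 and 5, and then Theorem 1.

The proof of Lemma 4 uses a change of variables along a monotone shift, a classical device in Gaussian analysis [21]. It also uses the following inequality of Vitale [22], which is the Gaussian form of an inequality of McMullen [13]. For a compact convex set $\mathcal K\subset\mathbb R^n$ and a standard Gaussian vector $g$,

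$$\mathbb E\exp\Big(\sup_{c\in\mathcal K}\big\{\langle g,c\rangle-\tfrac12\|c\|_2^2\big\}\Big)\le\exp\Big(\mathbb E\sup_{c\in\mathcal K}\langle g,c\rangle\Big).\tag{4.1}$$

*Proof of Lemma 4.* Let $a_1,\dots,a_d$ be the columns of $Z$. For $|A|=K$ define the differentiable convex function

$$\Phi_A(g)=\tfrac12\sum_{i\in A}S_\kappa\big(p(i)+\langle a_i,g\rangle\big)^2.$$

Let $\Phi=\max_A\Phi_A$, and let $A(g)$ be the first maximizer in a fixed ordering. Then $\nabla\Phi_{A(g)}(g)$ is a subgradient of $\Phi$ at $g$. Since subgradients are monotone, the map

$$F(g)=g+\beta\sum_{i\in A(g)}S_\kappa\big(p(i)+\langle a_i,g\rangle\big)a_i$$

satisfies $\langle F(g)-F(g'),g-g'\rangle\ge\|g-g'\|_2^2$. In particular, it is injective.

Let $\mathcal B$ be the set of $g$ for which $p+Z^\top g$ is crowded. For $g\in\mathcal B$, the $K$ coefficients in the sum above are nonzero, and their absolute values add up to at most $\tau$. Hence

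$$F(g)-g\in\mathcal K:=\beta\tau\operatorname{conv}\{\pm a_1,\dots,\pm a_d\}.$$

Partition $\mathcal B$ into finitely many Borel sets according to $A(g)$ and the signs of these coefficients. On each piece $F$ is affine, with determinant $\det(\mathrm{Id}+\beta Z_AZ_A^\top)=\det(\mathrm{Id}+\beta Z_A^\top Z_A)$. The images of the pieces are disjoint.

Let $\phi$ be the standard Gaussian density. On $\mathcal B$ we have $\phi(g)\le\sup_{c\in\mathcal K}\phi(F(g)-c)$. Changing variables on each piece gives

$$\min_A\det(\mathrm{Id}+\beta Z_A^\top Z_A)\int_{\mathcal B}\phi(g)\,dg\le\int_{\mathbb R^n}\sup_{c\in\mathcal K}\phi(y-c)\,dy.$$

The last integral is the left-hand side of (4.1). The bound $\mathbb E\max_i|\langle a_i,g\rangle|\le\sqrt{2\log(2d)}$ completes the proof. ∎

*Proof of Lemma 5.* Fix $A$ and put $\beta=8/\mu$. Let $\zeta_j\in\mathbb R^K$ be the restriction to $A$ of the $j$th copy of $X$, and set

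$$P_j=\mathrm{Id}+\frac\beta n\sum_{l\le j}\zeta_l\zeta_l^\top,\qquad q_j=\frac1K\zeta_j^\top P_{j-1}^{-1}\zeta_j\in[0,1].$$

Since $\beta K/n\le1$,

$$\log\det P_n=\sum_{j=1}^n\log\Big(1+\frac{\beta K}nq_j\Big)\ge\frac{\beta K}{2n}\sum_{j=1}^nq_j.$$

Let $\bar q_j$ be the conditional mean of $q_j$ given the earlier rows. Condition (2.2) applies to all $K$-sparse vectors. Together with $1/a\ge1-\log a$, it gives

$$\bar q_j\ge\frac\mu K\operatorname{tr}P_{j-1}^{-1}\ge\mu\Big(1-\frac{\log\det P_{j-1}}K\Big).$$

If $\log\det P_n<K/2$, then $\sum_jq_j<\mu n/8$, and $\bar q_j\ge\mu/2$ for all $j$. Thus $\sum_j(\bar q_j/2-q_j)>\mu n/8$.

On the other hand, $e^{-q}\le1-q/2$ on $[0,1]$, so $\exp\sum_j(\bar q_j/2-q_j)$ has mean at most one. By Markov's inequality and a union bound over $A$, the failure probability is at most $d^Ke^{-\mu n/8}\le e^{-L}$. ∎

We turn to Theorem 1. Note that $\sigma\le M$, $\mu\le1$, and $L\ge1+\log T$. By (2.2) and (3.3), $\|w^*\|_1\le\sqrt{s/\mu}\,\|w^*\|_C\le B/32$.

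From now on $c_0$ is a sufficiently large absolute constant. Substituting the definitions, and using $\Gamma\ge c_0L/\mu$ and $\lambda\ge4M/\sqrt s$, we obtain

$$\begin{gathered}\eta K\le\Gamma^{-2},\qquad G\le M^2s\Gamma,\qquad\eta LB\le\lambda\Gamma^{-6},\\ \eta(2B+\sigma\sqrt{2L})\le h\le\lambda/2,\qquad B\le Kh.\end{gathered}\tag{4.2}$$

A sequence $\{u_j\}$ is called *predictable* if $u_j$ is determined by $(x_l,\nu_l,\xi_l)_{l<j}$. Let $t^*=\inf\{t:\|e_t\|_1>B\}$.

**Lemma 7.** *Fix $a\in\mathbb N$. Each of the following inequalities holds, with probability at least $1-e^{-L}$, simultaneously for all $b$ with $a<b\le t^*$. The sums run over $a\le j<b$, and the bounds on $u_j$ are needed only for $j<t^*$.*

(a) *For predictable $\|u_j\|_1\le1$ and fixed $0<\theta\le1/(2B)$,*
$$\sum\langle\Delta_j,u_j\rangle\le\theta\sum\mathcal R_j+L/\theta.$$

(b) $\sum r_j^2\le4\sum\mathcal R_j+8B^2L$.

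(c) *For predictable $\|u_j\|_1\le4B$, fixed $0<\theta\le1/(4B)$, and a fixed index $i$ and sign,*
$$\pm\sum\big((x_jx_j^\top-C)u_j\big)(i)\le\theta\sum\|u_j\|_C^2+L/\theta.$$

*Proof.* Condition on the past and suppose $j<t^*$. Write $r_j=f-\xi_j$, where $f=\langle e_j,x_j\rangle-\nu_j$. Then $|f|\le2B$ and $\mathcal R_j=\mathbb Ef^2+\sigma^2$. We use the standard bound $\mathbb Ee^{V-\mathbb EV}\le\exp(\mathbb EV^2)$, valid when $|V|\le1$.

For (a), integrate over $\xi_j$ first and then take $V=-\theta f\langle x_j,u_j\rangle$. This gives $\mathbb Ee^{\theta\langle\Delta_j,u_j\rangle}\le e^{\theta^2\mathcal R_j}$.

For (c), take $V=\pm\theta x_j(i)\langle x_j,u_j\rangle$, for which $\mathbb EV^2\le\theta^2\|u_j\|_C^2$.

For (b), let $\theta=1/(8B^2)$. Then $2\theta f^2\le1$ and $4\theta\sigma^2\le1/2$, so

$$\mathbb Ee^{\theta r_j^2}\le\mathbb Ee^{2\theta f^2}\,\mathbb Ee^{2\theta\xi_j^2}\le(1+4\theta\mathbb Ef^2)(1-4\theta\sigma^2)^{-1/2}\le e^{4\theta\mathcal R_j}.$$

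In each case we obtain a nonnegative supermartingale stopped at $t^*$, and its maximal inequality gives the claim. ∎

Let $\Omega$ be the event on which the following hold, the sums being considered for $b\le t^*$.

1. We have $|\xi_j|\le\sigma\sqrt{2L}$ for $j\le T$, and Lemma 7(b) holds for every $a\le T$.

2. For every $a\le T$, $u\in\{w_a,w^*\}$, and $\epsilon\in\{\Gamma^{-1},\Gamma^{-2}\}$,
$$\sum_{j=a}^{b-1}\langle\Delta_j,w_j-u\rangle\le\epsilon\sum_{j=a}^{b-1}\mathcal R_j+\frac{4B^2L}\epsilon.\tag{4.3}$$

3. For each constant sequence $u_j\equiv\pm\mathbf e_i$, and for the sequence $u_j=-Q_{j+1}(I)/(2H)$, replaced by zero whenever its $\ell_1$-norm exceeds one,
$$\eta\sum_{j<b}\langle\Delta_j,u_j\rangle\le\frac{16\eta^2L}\lambda\sum_{j<b}\mathcal R_j+\frac\lambda{16}.\tag{4.4}$$

Inequality (4.3) is Lemma 7(a) with $u_j=(w_j-u)/(2B)$ and $\theta=\epsilon/(2B)$. Inequality (4.4) is Lemma 7(a) with $\theta=16\eta L/\lambda$, which is admissible by (4.2). Here $\{Q_{j+1}\}_j$ is predictable because $\{e_j\}_j$ is. Hence

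$$\Pr(\Omega^c)\le(6T+2d+1)e^{-L}.\tag{4.5}$$

For $1\le t\le T+1$ define

$$\Omega_t=\Omega\cap\big\{|J_j|<K\text{ and }\|e_j\|_1\le B\text{ for all }j<t\big\}.$$

On $\Omega_t$ we have $t\le t^*$, and (4.2) gives $\eta|r_j|\le h$ for $j<t$. We shall show that $\Omega_t\setminus\Omega_{t+1}$ is unlikely. The first step is to bound the generalization error on every time interval.

**Lemma 8.** *On $\Omega_t$, let $1\le a<b\le t$, $u\in\{w_a,w^*\}$, and $\epsilon\in\{\Gamma^{-1},\Gamma^{-2}\}$. Then*

$$\frac2\eta D_b(u)+\sum_{j=a}^{b-1}\Big(\|w_j-u\|_C^2+(1-6\epsilon)\mathcal R_j\Big)\le\frac2\eta D_a(u)+(b-a)\mathcal R(u)+\frac G\epsilon\tag{4.6}$$

*and*

$$\sum_{j=a}^{b-1}\mathcal R_j\le2(b-a)M^2+2G\Gamma.\tag{4.7}$$

*Proof.* In (3.2) write $-r_jx_j=\Delta_j-Ce_j$, and use (3.4). Summing over $a\le j<b$ gives

$$\frac2\eta\big(D_b(u)-D_a(u)\big)+\sum\big(\|w_j-u\|_C^2+\mathcal R_j-\mathcal R(u)\big)\le2\sum\langle\Delta_j,w_j-u\rangle+\eta K\sum r_j^2.$$

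By (4.3), Lemma 7(b), and $\eta K\le\epsilon$, the right-hand side is at most $6\epsilon\sum\mathcal R_j+9B^2L/\epsilon$. This proves (4.6).

For (4.7) we use the suffix-averaging argument of Shamir and Zhang [18]. Fix $b$, and let $\bar{\mathcal R}_l$ be the average of $\mathcal R_{b-l},\dots,\mathcal R_{b-1}$. Since $D_a(w_a)=0$, inequality (4.6) with $a=b-l$, $u=w_a$, and $\epsilon=\Gamma^{-1}$ gives

$$(1-6/\Gamma)\bar{\mathcal R}_l\le\mathcal R_{b-l}+G\Gamma/l.\tag{4.8}$$

Apply this with $l+1$ in place of $l$, and use $l\bar{\mathcal R}_l=(l+1)\bar{\mathcal R}_{l+1}-\mathcal R_{b-l-1}$. We find

$$\bar{\mathcal R}_l\le\Big(1+\frac6{\Gamma l}\Big)\bar{\mathcal R}_{l+1}+G\Gamma\Big(\frac1l-\frac1{l+1}\Big),\qquad1\le l\le b-2.$$

Iterate up to $l=b-1$, where (4.8) applies with $\mathcal R_1\le M^2$. The result is

$$\bar{\mathcal R}_l\le\frac{e^{6L/\Gamma}}{1-6/\Gamma}\Big(M^2+\frac{G\Gamma}l\Big)\le2\Big(M^2+\frac{G\Gamma}l\Big).$$

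This is (4.7). ∎

The next lemma yields the learning rates. Its cone argument is the one familiar from the Lasso [2], applied here to the cumulative error.

**Lemma 9.** *On $\Omega_t$, every $b\le t$ satisfies $\|N_b\|_\infty\le\lambda/8$ and*

$$\|Q_b\|_C^2\le\frac{14\lambda^2s}\mu,\qquad\|Q_b\|_1\le\frac{12\lambda s}\mu,\qquad\|e_b\|_1\le8\sqrt{\frac s\mu}\,\|e_b\|_C.\tag{4.9}$$

*Proof.* Take $a=1$, $u=w^*$, and $\epsilon=\Gamma^{-1}$ in (4.6). Since $D_1(w^*)=\Psi(w^*)\le\lambda B/4$,

$$\sum_{j<t}\mathcal R_j\le4T\sigma^2+2G\Gamma+\lambda B/\eta.$$

By (2.3) and (4.2), it follows that

$$\eta^2L\sum_{j<t}\mathcal R_j\le\lambda^2\Big(\frac1{625}+\frac{18}{\Gamma^{11}}+\frac1{\Gamma^6}\Big)\le\frac{\lambda^2}{256}.\tag{4.10}$$

The right-hand side of (4.4) is therefore at most $\lambda/8$. In particular, $\|N_b\|_\infty\le\lambda/8$.

Let $v^*=w^*+\lambda\operatorname{sgn}(w^*)$, so that $S_\lambda(v^*)=w^*$ and $\|v^*\|_\infty\le5\lambda/4$. For $i\in I$, the monotonicity of $S_\lambda$ gives $(v_j(i)-v^*(i))e_j(i)\ge0$. For $i\notin I$, we have $v_j(i)e_j(i)\ge\lambda|e_j(i)|$. Hence, by (3.5),

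$$\langle CQ_j,e_j\rangle\le\langle N_j-v^*,e_j(I)\rangle-\tfrac78\lambda\|e_j(I^c)\|_1,\qquad j\le t.\tag{4.11}$$

Insert this into the identity

$$\tfrac12\|Q_{j+1}\|_C^2-\tfrac12\|Q_j\|_C^2=\eta\langle CQ_j,e_j\rangle+\tfrac12\eta^2\|e_j\|_C^2.$$

Sum over $j<b$, and sum the terms containing $N_j$ by parts. Using (4.10) and $\|e_j\|_C^2\le\mathcal R_j$, we get

$$\tfrac12\|Q_b\|_C^2+\tfrac78\lambda\|Q_b(I^c)\|_1\le\langle N_b-v^*,Q_b(I)\rangle-\eta\sum_{j<b}\langle\Delta_j,Q_{j+1}(I)\rangle+\frac{\lambda^2}{512}.$$

We show by induction that $\alpha_b:=\|Q_b(I)\|_1\le H$. This is clear for $b=1$. If it holds before $b$, then $\alpha_b\le H+\eta B\le2H$. So (4.4) applies without truncation and bounds the middle term above by $\lambda H/4$. Thus

$$\tfrac12\|Q_b\|_C^2+\tfrac78\lambda\|Q_b(I^c)\|_1\le\tfrac{11}8\lambda\alpha_b+\tfrac14\lambda H+\frac{\lambda^2}{512}\le\tfrac74\lambda\max\{\alpha_b,H\}.\tag{4.12}$$

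Suppose $\alpha_b>H$. Then $\|Q_b\|_1\le3\alpha_b\le3\sqrt s\|Q_b\|_2$, so (2.2) applies to $Q_b$. It gives $\mu\alpha_b^2/s\le\|Q_b\|_C^2\le\frac72\lambda\alpha_b$, which contradicts $\alpha_b>4\lambda s/\mu$. Hence $\alpha_b\le H$, and the first two bounds in (4.9) follow from (4.12).

For the third bound, note that (2.2) implies

$$\|u\|_2^2\le\max\{\|u\|_C^2/\mu,\ \|u\|_1^2/K\}\qquad\forall u\in\mathbb R^d.\tag{4.13}$$

The left-hand side of (4.11) at $j=b$ is at least $-\lambda\sqrt{14s/\mu}\,\|e_b\|_C$. Therefore

$$\|e_b\|_1\le\tfrac{18}7\sqrt s\,\|e_b\|_2+\tfrac87\sqrt{14s/\mu}\,\|e_b\|_C\le7\sqrt{s/\mu}\,\|e_b\|_C+3\sqrt{s/K}\,\|e_b\|_1.$$

Since $3\sqrt{s/K}\le1/8$, the claim follows. ∎

We can now propagate the $\ell_1$ condition in the definition of $\Omega_t$.

**Lemma 10.** *On $\Omega_t$ we have $\|e_t\|_1\le B$.*

*Proof.* The case $t=1$ is $\|w^*\|_1\le B$. Let $t\ge2$ and $l=\lceil G\Gamma/M^2\rceil\le2G\Gamma/M^2$. There is $a<t$ with $t-a\le l$ and $\mathcal R_a\le4M^2$. Indeed, take $a=1$ if $t\le l$, and otherwise apply (4.7) to the $l$ indices preceding $t$.

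By (4.9), $\|e_a\|_1\le16M\sqrt{s/\mu}=B/2$. By (3.1) and (4.6) with $u=w_a$ and $\epsilon=\Gamma^{-1}$,

$$\|w_t-w_a\|_2^2\le\eta(4lM^2+G\Gamma)\le9\eta G\Gamma.$$

The vector $w_t-w_a$ is supported in $J_{t-1}\cup J_a$. Hence

$$\|w_t-w_a\|_1^2\le18\eta KG\Gamma\le162B^2L/\Gamma\le B^2/4.$$

The triangle inequality completes the proof. ∎

It remains to bound $|J_t|$. For $t>n$ we use the noise in the window $W=\{t-n,\dots,t-1\}$. We first show that the errors in this window are close to a sequence with a short description. Put

$$m_1=\lceil4\Gamma^2B^2/M^2\rceil,\qquad m_2=\big\lceil nB/(M\sqrt{KL})\big\rceil.$$

An *offset* $o\in\{0,\dots,K-1\}$ determines the *blocks* $\{a,\dots,a+K-1\}$, where $a=t-n+o+kK$ and $0\le k\le\Gamma^2-2$. The blocks cover $W$ except for two intervals of length at most $K$. Define $\hat e_j^{\,o}=\pi_{m_1}(e_a)$ on the block starting at $a$, and $\hat e_j^{\,o}=0$ on the rest of $W$. For each fixed offset this sequence is predictable.

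**Lemma 11.** *Let $n<t\le T$. On $\Omega_t$ there is an offset $o$ such that $\sum_{j\in W}\|e_j-\hat e_j^{\,o}\|_C^2\le52KM^2$.*

*Proof.* By (4.7) and (4.2), the sum of $\mathcal R_j$ over $W$ is at most $3nM^2$. Over any subinterval of length at most $K$ it is at most $3KM^2$.

Apply (4.6) with $b=a+K$, $u=w_a$, and $\epsilon=\Gamma^{-2}$:

$$\sum_{l=0}^{K-1}\|e_{a+l}-e_a\|_C^2\le\sum_{l=0}^{K-1}(\mathcal R_a-\mathcal R_{a+l})+\frac6{\Gamma^2}\sum_{l=0}^{K-1}\mathcal R_{a+l}+G\Gamma^2.$$

Sum this over $t-n\le a<t-K$, that is, over all blocks of all offsets. For fixed $l$, the differences $\mathcal R_a-\mathcal R_{a+l}$ telescope, and their sum is at most $\sum_{j=t-n}^{t-n+l-1}\mathcal R_j\le3KM^2$. The total is therefore at most

$$3K^2M^2+18\Gamma^{-2}KnM^2+nG\Gamma^2\le22K^2M^2.$$

So the blocks of some offset contribute at most $22KM^2$.

By Lemma 6, the squared errors from replacing $e_a$ by $\pi_{m_1}(e_a)$ sum to at most $4nB^2/m_1\le KM^2$. The two uncovered intervals contribute at most $6KM^2$. Altogether we obtain $2(22+1)KM^2+6KM^2=52KM^2$. ∎

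**Proposition 12.** *For every $t\le T$, we have $\Pr(\Omega_t\cap\{|J_t|\ge K\})\le(2dT+2)e^{-L}$.*

*Proof.* First let $t\le n$, and work on $\Omega_t$. If $b\le t$ and $w_j=0$ for all $j<b$, then (3.5) gives $v_b=N_b+(b-1)\eta Cw^*$. Since $Cw^*=\mathbb E[XY]$ and $n\eta\le1$,

$$\|v_b\|_\infty\le\lambda/8+\lambda_0<\lambda-h.$$

By induction, $J_t$ is empty. We may therefore assume $t>n$, and also $K\le d$.

With $\bar e=n^{-1}\sum_{j\in W}e_j$, the iteration gives

$$v_t=v_{t-n}+\eta\sum_{j\in W}(\nu_j+\xi_j)x_j-\eta\sum_{j\in W}(x_jx_j^\top-C)e_j-\eta nC\bar e.\tag{4.14}$$

A *code* consists of an offset, a vector of $\mathcal N_{m_1}$ for each of its blocks, and one further vector $u\in\mathcal N_{m_2}$. Given a code, let $u_j$ be the vector assigned to the block containing $j$, with $u_j=0$ outside the blocks. Define $\tilde v$ by replacing $e_j$ with $u_j$ and $\bar e$ with $u$ in (4.14).

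The set of codes is deterministic, and the logarithm of its size is at most $\log K+3L(\Gamma^2m_1+m_2)$. We have

$$\Gamma^2m_1L\le4097\,K\frac L{\mu\Gamma},\qquad m_2L\le32K\sqrt{\frac L{\mu\Gamma}}+L.$$

Since $L/(\mu\Gamma)\le1/c_0$, there are at most $e^{K/8}$ codes.

*Some code approximates $v_t$.* Apply Lemma 7(c) to $e_j-\hat e_j^{\,o}$ with $\theta=\sqrt{L/K}/(7M)$, for every offset, coordinate, and sign. This $\theta$ is admissible by (4.2). All these inequalities hold outside an event of probability $2dKe^{-L}\le2dTe^{-L}$. On $\Omega_t$, the offset of Lemma 11 then satisfies

$$\Big\|\sum_{j\in W}(x_jx_j^\top-C)(e_j-\hat e_j^{\,o})\Big\|_\infty\le\Big(\frac{52}7+7\Big)M\sqrt{KL}\le15M\sqrt{KL}.$$

Moreover, $\|\bar e\|_1\le B$, so Lemma 6 gives $n\|C(\bar e-\pi_{m_2}(\bar e))\|_\infty\le M\sqrt{KL}$. Hence some code has $\|\tilde v-v_t\|_\infty\le h$.

Suppose in addition that $|J_t|\ge K$. Then at least $K$ entries of this $\tilde v$ exceed $\lambda-2h$ in absolute value. Since $\|\tilde v-v_{t-1}\|_\infty\le2h$, we also have

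$$|S_{\lambda-2h}(\tilde v(i))|\le|w_{t-1}(i)|+4h\qquad\forall i.$$

Finally, $\|w_{t-1}\|_1\le2B\le2Kh$. So $\tilde v$ is $(\lambda-2h,6Kh)$-crowded.

*With high probability no code is crowded.* Condition on all data before time $t-n$ and on $(x_j,\nu_j)_{j\in W}$. Let $Z$ have the rows $x_j^\top/\sqrt n$, $j\in W$. The conclusion of Lemma 5 holds for $Z$ outside an event of probability $e^{-L}$, and that event is determined by the conditioning.

For each fixed code,

$$\frac{\tilde v}{\eta\sigma\sqrt n}=p+Z^\top g,$$

where $p$ is determined by the conditioning and $g=(\xi_j/\sigma)_{j\in W}$ is standard Gaussian. Apply Lemma 4 with

$$\kappa=\frac{\lambda-2h}{\eta\sigma\sqrt n},\qquad\tau=\frac{6Kh}{\eta\sigma\sqrt n}=\frac{96KM\sqrt L}{\sigma\Gamma},\qquad\beta=\frac8\mu.$$

The choice of $\Gamma$ gives $\beta\tau\sqrt{2\log(2d)}\le1087K/c_0\le K/8$. So, when the conclusion of Lemma 5 holds, a fixed code is crowded with conditional probability at most $e^{K/8-K/2}$. A union bound over the codes gives $e^{-K/4}\le e^{-L}$.

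Adding the three failure probabilities proves the proposition. ∎

*Proof of Theorem 1.* By Lemma 10, $\Omega_t\setminus\Omega_{t+1}=\Omega_t\cap\{|J_t|\ge K\}$. Hence (4.5) and Proposition 12 give

$$\Pr(\Omega_{T+1}^c)\le\big(6T+2d+1+T(2dT+2)\big)e^{-L}\le13dT^2e^{-L}\le\delta.$$

On $\Omega_{T+1}$, each $w_t$ with $t\le T$ is supported in $J_t$ and so has fewer than $K$ nonzero entries. Lemma 9 with $b=T+1$, together with (3.3) and (3.5), gives the first and third bounds in (2.4). The second follows from these and (4.13), because $144s/K\le14$. ∎

*Remark 1.* On $\Omega_t$, every $i\in J_t$ has $|(CQ_t)(i)|\ge3\lambda/8$. Lemma 9 therefore also gives $|J_t|\le100\,\sigma_{\max}(C)s/\mu$, where $\sigma_{\max}(C)$ is the largest eigenvalue of $C$. This is analogous to the sparsity bound for the Lasso in [2], and it can replace Proposition 12 when $\sigma_{\max}(C)$ is moderate. It is vacuous when $\sigma_{\max}(C)$ is of order $d$, as in the next section.

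## 5. Necessity of noise

We construct a design on which $d-2$ irrelevant coordinates drift toward the threshold faster than a relevant one. Until they reach it, only the noise separates them from each other. The symbols $m$, $\alpha$, and $\beta$ take new meanings in this section.

*Proof of Theorem 3.* Let $m=d-2$, let $\mathbf 1\in\mathbb R^m$ be the all-ones vector, and let $w^*=\mathbf e_1+\mathbf e_2$. The input is of one of three types:

$$X=\begin{cases}(1,0,0,\dots,0)&\text{with probability }1/20\quad(\text{type 1}),\\(0,U,\mathbf 1)&\text{with probability }9/10\quad(\text{type 2}),\\(0,0,\varepsilon)&\text{with probability }1/20\quad(\text{type 3}).\end{cases}$$

Here $U$ is uniform on $[0,1/2]$, and $\varepsilon$ is uniform on the vectors of $\{\pm1\}^m$ with zero sum.

For $u\in\mathbb R^d$, let $\Sigma(u)$ be the sum of its last $m$ entries, and let $u^\perp$ be the projection of these entries onto $\mathbf 1^\perp$. The second moment matrix of $(U,1)$ has determinant $1/48$ and trace $13/12$, so its eigenvalues are at least $1/52$. Also, $\mathbb E[\varepsilon\varepsilon^\top]$ is $m/(m-1)$ times the projection onto $\mathbf 1^\perp$. Thus

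$$\|u\|_C^2\ge\frac{u(1)^2}{20}+\frac{u(2)^2+\Sigma(u)^2+\|u^\perp\|_2^2}{60}\ge\frac{\|u\|_2^2}{60}.\tag{5.1}$$

Call $w$ *bad* if at least one of the following holds:

$$|w(1)|\le\tfrac12,\qquad w(2)=0,\qquad|\Sigma(w)|\ge1,\qquad\|w^\perp\|_2\ge1.$$

By (5.1), a bad vector has excess error at least $1/160$.

Put $\eta=\min_{t\le T}\eta_t$ and $\omega=1/(200T)$. Let $a_t$ be the sum of $\eta_jU_j$ over the type 2 examples with $j<t$, and let $t_0=\inf\{t:a_t>\lambda\}$. Consider the following events.

1. $\sum_{j\le T}|\xi_j|\le\omega/T$. By Markov's inequality and (2.6), this fails with probability at most $1/20$.

2. The first example has type 2, and $|a_t-\lambda|>4\omega\eta$ for $2\le t\le T$. Given the first condition, $a_t$ has a density bounded by $2/\eta$. The failure probability is thus at most $1/10+16\omega T=0.18$.

3. If $t_0\le T$, then example $t_0$ has type 2. Since $\{t_0=t\}$ is determined by the examples before $t$, this fails with probability at most $1/10$.

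4. Any two type 3 examples among the first $T$ satisfy $|\langle\varepsilon_j,\varepsilon_l\rangle|\le m/(2T)$. Each inner product has second moment at most $2m$, so this fails with probability at most $4T^4/m\le10^{-4}$.

All four events hold with probability at least $1/2$. We show that on their intersection $w_t$ and $\bar w_t$ are bad for every $t\le T$.

*Small steps.* Suppose $\eta\le1/(4T^2)$, so that $\sum_{t\le T}\eta_t\le1/4$. Only type 1 examples change the first coordinate. Since $|v-\eta_tS_\lambda(v)|\le|v|$ and $|\xi_t|\le1$, each of them increases its absolute value by at most $2\eta_t$. Hence $|w_t(1)|\le1/2$ throughout, and we are done.

*Large steps, up to time $t_0$.* Suppose $\eta>1/(4T^2)$. As long as coordinates $2,\dots,d$ of the earlier iterates vanish, event 1 gives

$$|v_t(2)|\le a_t+\omega\eta,\qquad|v_t(i)-a_t|\le\omega\eta\quad(i\ge3).\tag{5.2}$$

By event 2 and induction, these coordinates vanish for all $t<t_0$. So $w_t$ and $\bar w_t$ are bad for $t<t_0$.

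Assume now that $t_0\le T$, and put $\Lambda=T^2\eta>1/4$. Then $\lambda<a_{t_0}\le\Lambda/2$, and (5.2) gives $|v_{t_0}(i)|\le\Lambda$ for $i\ge2$. By (5.2), event 2, and (2.6),

$$\Sigma(w_{t_0})\ge3m\omega\eta\ge600T^4\Lambda.$$

Hence $w_{t_0}$ and $\bar w_{t_0}$ are bad. By event 3, the next residual satisfies

$$r_{t_0}\ge600T^4\Lambda-\Lambda/2-3/2\ge400T^4\Lambda,$$

and therefore $\eta_{t_0}r_{t_0}\ge100T^2\Lambda$.

Let $\alpha_j=v_j(2)$ and $\beta_j=\Sigma(v_j)/m$. A type 2 step subtracts $\eta_jr_jU_j$ from $\alpha_j$ and $\eta_jr_j$ from $\beta_j$. The other types change neither. It follows that at $j=t_0+1$,

$$|\alpha_j|\le|\beta_j|,\qquad|\beta_j|\ge20T^2\Lambda.\tag{5.3}$$

*Large steps, after time $t_0$.* Fix $t_0<t\le T$. We have $v_t^\perp=\sum_lc_l\varepsilon_l$ with $c_l=-\eta_lr_l$, where $l$ runs over the type 3 examples before $t$. There are two cases.

Suppose first that some $|c_l|\ge4T\Lambda$. Both $v_t^\perp$ and $t^{-1}\sum_{j\le t}v_j^\perp$ have the form $\sum_l\chi_lc_l\varepsilon_l$ with $\chi_l\ge1/T$. By event 4, the Gram matrix of the $\varepsilon_l$ has eigenvalues at least $m/2$. So both vectors have norm at least $\sqrt{8m}\,\Lambda$. Soft thresholding moves each entry by at most $\lambda\le\Lambda$. Hence $w_t^\perp$ and $\bar w_t^\perp$ have norm at least $\sqrt m\,\Lambda\ge1$, and $w_t$ and $\bar w_t$ are bad.

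Otherwise, $\|v_j^\perp\|_\infty\le4T^2\Lambda$ for all $j\le t$. Whenever (5.3) holds, each of the last $m$ entries of $w_j$ is then within $5T^2\Lambda\le|\beta_j|/4$ of $\beta_j$. A type 2 step from such a state has

$$|r_j|\ge\tfrac34m|\beta_j|-\tfrac12|\beta_j|-\tfrac32\ge\tfrac12m|\beta_j|,\qquad\eta_j|r_j|\ge10T|\beta_j|.$$

Therefore $|\beta_{j+1}|\ge0.9\,\eta_j|r_j|\ge9T|\beta_j|$, while $|\alpha_{j+1}|\le0.6\,\eta_j|r_j|$. Thus (5.3) persists up to time $t$.

For the iterates produced by or after the last type 2 step before $t$, the sums $\Sigma(w_j)$ have a common sign and absolute value at least $\frac34m|\beta_t|$. Every earlier iterate has $|\Sigma(w_j)|\le5m|\beta_t|/(36T)$. Hence both $|\Sigma(w_t)|$ and $|\Sigma(\bar w_t)|$ are at least $m|\beta_t|/(2T)\ge1$. This completes the proof. ∎

## Appendix: Proof of Lemma 6

We use the potential argument of the perceptron convergence theorem [14]. Start from $\varrho=0$ and repeat the following $m$ times. Add $u/B$ to $\varrho$. Then, as long as some $i$ has $|(C\varrho)(i)|>1$, subtract $\operatorname{sgn}((C\varrho)(i))\mathbf e_i$ from $\varrho$.

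Before each addition we have $\|C\varrho\|_\infty\le1$, and the entries of $C$ are bounded by one. So an addition raises $\|\varrho\|_C^2$ by at most $3$. A subtraction lowers it by $2|(C\varrho)(i)|-C_{ii}>1$. Since $\|\varrho\|_C^2\ge0$, there are at most $3m$ subtractions.

At the end, $\varrho=mu/B-z$ with $z\in\mathbb Z^d$, $\|z\|_1\le3m$, and $\|C\varrho\|_\infty\le1$. The point $\hat u=Bz/m$ therefore satisfies the first bound. The second follows from $\|u-\hat u\|_C^2\le\|u-\hat u\|_1\|C(u-\hat u)\|_\infty$ and $\|u-\hat u\|_1\le4B$. ∎

## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright, *Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions*, in Advances in Neural Information Processing Systems 25, 2012.

[2] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Statist., 37 (2009), pp. 1705–1732.

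[3] J.-F. Cai, S. Osher, and Z. Shen, *Linearized Bregman iterations for compressed sensing*, Math. Comp., 78 (2009), pp. 1515–1536.

[4] E. J. Candès and M. A. Davenport, *How well can we estimate a sparse vector?*, Appl. Comput. Harmon. Anal., 34 (2013), pp. 317–323.

[5] N. Flammarion and F. Bach, *Stochastic composite least-squares regression with convergence rate O(1/n)*, in Proceedings of the Conference on Learning Theory, 2017; arXiv:1702.06429.

[6] S. Ilandarideva, Y. Bekri, A. Juditsky, and V. Perchet, *Stochastic mirror descent for large-scale sparse recovery*, arXiv:2210.12882, 2022.

[7] A. Juditsky, A. Kulunchakov, and H. Tsyntseus, *Sparse recovery by reduced variance stochastic approximation*, arXiv:2006.06365, 2020.

[8] A. R. Klivans, R. O'Donnell, and R. A. Servedio, *Learning geometric concepts via Gaussian surface area*, in Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, 2008, pp. 541–550.

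[9] Y. Lei and D.-X. Zhou, *Learning theory of randomized sparse Kaczmarz method*, SIAM J. Imaging Sci., 11 (2018), pp. 547–574.

[10] J. Lin and D.-X. Zhou, *Learning theory of randomized Kaczmarz algorithm*, J. Mach. Learn. Res., 16 (2015), pp. 3341–3365.

[11] D. A. Lorenz, F. Schöpfer, and S. Wenger, *The linearized Bregman method via split feasibility problems: Analysis and generalizations*, SIAM J. Imaging Sci., 7 (2014), pp. 1237–1262.

[12] D. A. Lorenz, S. Wenger, F. Schöpfer, and M. Magnor, *A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing*, in Proceedings of the IEEE International Conference on Image Processing, 2014, pp. 1347–1351.

[13] P. McMullen, *Inequalities between intrinsic volumes*, Monatsh. Math., 111 (1991), pp. 47–53.

[14] A. B. J. Novikoff, *On convergence proofs on perceptrons*, in Proceedings of the Symposium on the Mathematical Theory of Automata, 1962, pp. 615–622.

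[15] S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, *Sparse recovery via differential inclusions*, Appl. Comput. Harmon. Anal., 41 (2016), pp. 436–469.

[16] B. T. Polyak and A. B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim., 30 (1992), pp. 838–855.

[17] F. Schöpfer and D. A. Lorenz, *Linear convergence of the randomized sparse Kaczmarz method*, Math. Program., 173 (2019), pp. 509–536.

[18] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes*, in Proceedings of the International Conference on Machine Learning, 2013, pp. 71–79.

[19] J. Steinhardt, S. Wager, and P. Liang, *The statistics of streaming sparse regression*, arXiv:1412.4182, 2014.

[20] L. Tondji, A. A. Mahamat, and I. Tondji, *Accelerated exact recovery from noisy data via averaging and noise-aware adaptive Bregman–Kaczmarz*, arXiv:2607.16003, 2026.

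[21] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*, Springer, Berlin, 2000.

[22] R. A. Vitale, *The Wills functional and Gaussian processes*, Ann. Probab., 24 (1996), pp. 2172–2178.

[23] W. Yin, S. Osher, D. Goldfarb, and J. Darbon, *Bregman iterative algorithms for ℓ₁-minimization with applications to compressed sensing*, SIAM J. Imaging Sci., 1 (2008), pp. 143–168.
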